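# A SHORT PROOF OF CONVERGENCE FOR DYER'S SURROGATE DUAL ALGORITHMS

Claude

*Autonomous unpublished manuscript*

Dyer's two algorithms for the surrogate dual are shown to converge under his original assumptions: a compact ground set, a lower semicontinuous objective and continuous constraints. For the subgradient-type algorithm, with step-sizes that tend to zero and have infinite sum, the best value found tends to the dual optimum, and every cluster point of the multipliers is a limit of nearly optimal ones. Both facts follow from two substitutions in one inequality. The dual optimum need not be attained, and no geometry of level sets is used. An example corrects a corollary of the original paper.

*Key words:* Surrogate Duality, Quasi-subgradient Methods, Cutting Planes, Convergence Proofs.

## 1. Introduction

The surrogate dual, which goes back to Glover [4] and to Greenberg and Pierskalla [5], asks for the best bound obtainable by merging the constraints of a mathematical program into one. Dyer [3] proposed a generalised programming algorithm and a subgradient-type algorithm for this problem. His main result is their convergence, which he states in three parts:

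- the bounds of the first algorithm reach or tend to the dual optimum [3, Proposition 14];
- the values of the second have the dual optimum as their upper limit [3, Proposition 21];
- every cluster point of the multipliers of the second is a limit of nearly optimal multipliers [3, Proposition 22].

All three are proved here from the definitions, with no additional hypothesis.

The third part is the hardest. The usual way to prove such a statement is to trap the iterates: while the value is poor they move towards every optimal point, and while it is good they are already near one. This argument is classical for convex functions [12], and versions of it appear in [1] and [6]. It does not apply directly to the surrogate dual, whose objective may be discontinuous and may have no maximiser. Dyer therefore replaces the optimal set by the points lying deep inside a level set. He must then show that the level set is convex with nonempty interior, that depth is a concave function, and that every point of the set is near a deep one. Kiwiel [7] later obtained corresponding convergence results for a projection method for general semicontinuous quasiconvex functions.

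The proof given here constructs no trapping set. Measuring distance from a fixed good multiplier shows that the step-sizes in a run of poor iterations have bounded sum. Measuring distance from the iterate just before the run shows that the squared displacement during the run is at most the sum of the *squared* step-sizes, which must therefore tend to zero.

Section 2 gives the one property of the dual that is needed. Section 3 treats the first algorithm, where Dyer's idea is retained and only its supporting theory is removed. Section 4 contains the new argument, and Section 5 an example. Sections 6 and 7 compare the proofs and record the sources of the ideas.

## 2. The surrogate dual

### 2.1. Definitions

Let $X\subseteq R^n$ be nonempty and compact, $f:X\to R$ lower semicontinuous, and $g:X\to R^m$ continuous. The primal problem is to minimise $f(x)$ subject to $x\in X$ and $g(x)\le 0$. For $u\ge0$ and a number $\alpha$, put

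$$X(u)=\{x\in X: u^Tg(x)\le 0\},\qquad F(\alpha)=\{x\in X: f(x)\le\alpha\},$$

$$w(u)=\min\{f(x):x\in X(u)\},\qquad w^*=\sup\{w(u):u\ge0,\ u\neq0\}.$$

Positive scaling of $u$ does not change $w(u)$. The supremum may therefore be taken over either of the sets

$$S=\{u\ge0: e^Tu=1\},\qquad S'=\{u\ge0:\|u\|=1\},$$

where $e=(1,\dots,1)^T$ and the norm is Euclidean.

If $X(u)$ is empty, which can happen only for an infeasible primal, then $w(u)=w^*=+\infty$. An algorithm which meets such a $u$ is understood to stop with this value.

### 2.2. A property of the dual

If $w(u)>\alpha$, no point of $F(\alpha)$ can belong to $X(u)$. That is,

$$w(u)>\alpha\quad\text{implies}\quad u^Tg(x)>0\ \text{ for all }x\in F(\alpha).\tag{1}$$

Compactness makes this uniform in $x$.

**Lemma 1.** *For each real $\alpha<w^*$ there are a multiplier $a$, which may be taken in $S$ or in $S'$, and a number $\delta>0$ such that*

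$$a^Tg(x)\ge\delta\|g(x)\|>0\quad\text{for all }x\in F(\alpha).$$

**Proof.** Take $a$ with $w(a)>\alpha$. The set $F(\alpha)$ is compact, since $f$ is lower semicontinuous. By (1), the function $a^Tg/\|g\|$ is defined, continuous and positive on this set, so it has a positive lower bound. ∎

## 3. The generalised programming algorithm

At iteration $j$ this method records a finite set $E_j\subseteq X$, which all later multipliers must exclude. Let $\gamma(x)$ be the length of the component of $g(x)$ orthogonal to $e$, so that $\gamma(x)\le\|g(x)\|$. Define

$$r_i(u)=\min\{u^Tg(x)/\gamma(x): x\in E_j,\ j<i\},\qquad r_i^*=\max_{u\in S}r_i(u).$$

The number $r_i^*$ is the radius computed by linear programming in [3]. At the first iteration $r_1\equiv+\infty$, and any $u_1\in S$ is allowed. If a recorded point has $\gamma(x)=0$, it is primal feasible and the algorithm of [3] stops. Put $r_i^*=0$ in that case.

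Fix $0<\theta\le1$ and an initial bound $\bar w_0\le w^*$, possibly $-\infty$.

**Algorithm I.** For $i=1,2,\dots$:

*Step 1:* Stop if $r_i^*\le0$. Otherwise take $u_i\in S$ with $r_i(u_i)\ge\theta r_i^*$.

*Step 2:* Put $\bar w_i=\max\{\bar w_{i-1},w(u_i)\}$, and take a finite nonempty set $E_i\subseteq X(u_i)\cap F(\bar w_i)$.

As in [3], Step 2 does not require an exact value of $w(u_i)$ once a point of $X(u_i)\cap F(\bar w_{i-1})$ has been found.

**Proposition 1.** *If Algorithm I stops, its last bound equals $w^*$. Otherwise $\bar w_i\to w^*$.*

**Proof.** The bounds are nondecreasing and at most $w^*$. If the assertion fails, they are all at most some real $\alpha<w^*$, so every $E_j$ lies in $F(\alpha)$. Take $a\in S$ and $\delta$ from Lemma 1. For $u\in S$ and $x\in E_j$,

$$u^Tg(x)\le(u-u_j)^Tg(x)\le\|u-u_j\|\,\gamma(x),\tag{2}$$

because $x\in X(u_j)$ and $u-u_j$ is orthogonal to $e$.

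With $u=a$, (2) shows that $\gamma(x)>0$. Lemma 1 then gives $r_i^*\ge r_i(a)\ge\delta$ at every iteration, so the algorithm never stops. With $u=u_i$ and $i>j$, (2) gives

$$\|u_i-u_j\|\ge r_i(u_i)\ge\theta\delta .$$

No infinite sequence in the compact set $S$ has this property. ∎

## 4. The subgradient-type algorithm

Fix $u_1\in S'$ and step-sizes $t_i\ge0$ with $t_i\to0$ and $\sum t_i=\infty$. They need be neither monotone nor square-summable. Write $|y|$ for the vector of absolute values of the components of $y$.

**Algorithm II.** For $i=1,2,\dots$:

*Step 1:* Take $x_i\in X(u_i)$ with $f(x_i)=w(u_i)$, and put $g_i=g(x_i)$. Stop if $g_i\le0$.

*Step 2:* Put

$$d_i'=g_i-(u_i^Tg_i)u_i,\qquad d_i=\frac{d_i'}{\|d_i'\|},\qquad y_i=u_i+t_id_i,\qquad u_{i+1}=\frac{|y_i|}{\|y_i\|}.$$

The passage from $y_i$ to $|y_i|$ is the reflection step of [3]. If $g_i\le 0$, then $x_i$ lies in every $X(u)$, so the algorithm stops with $w(u_i)=w^*$.

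Otherwise, note that $d_i'$ is the component of $g_i$ orthogonal to $u_i$, and that $u_i^Tg_i\le0$. Hence

$$u_i^Td_i'=0,\qquad \|d_i'\|\le\|g_i\|,\qquad d_i'\ge g_i.\tag{3}$$

In particular $d_i'\ne0$ and $\|y_i\|\ge1$, so Step 2 is well defined and gives $u_{i+1}\in S'$.

**Lemma 2.** *For every $v\in S'$,*

$$\|u_{i+1}-v\|^2\le\|u_i-v\|^2-2t_i\,v^Td_i+t_i^2.\tag{4}$$

*If also $v^Tg_i\ge0$, then $v^Td_i\ge v^Tg_i/\|g_i\|$.*

**Proof.** The point $u_{i+1}$ is obtained from $y_i$ by taking absolute values and then projecting onto the unit ball. Both maps are nonexpansive and fix $v$, so $\|u_{i+1}-v\|\le\|u_i+t_id_i-v\|$. Squaring, with $u_i^Td_i=0$, gives (4). The second assertion follows from $v\ge0$ and the two inequalities in (3). ∎

Define

$$W^*=\bigcap_{\alpha<w^*}\operatorname{cl}\{u\in S':w(u)>\alpha\}.$$

For finite $w^*$, the scale invariance of $w$ shows that this is the set $W^*$ of [3].

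**Proposition 2.** *If Algorithm II does not stop, then $\limsup w(u_i)=w^*$, and every cluster point of $\{u_i\}$ belongs to $W^*$.*

**Proof.** Fix a real $\alpha<w^*$. Call $i$ *good* if $w(u_i)>\alpha$ and *bad* otherwise, so that $x_i\in F(\alpha)$ for bad $i$. Take $a\in S'$ and $\delta$ from Lemma 1. After discarding finitely many iterations, assume that $t_i\le\delta$ for all $i$.

First put $v=a$ in (4). For bad $i$ the two lemmas give $a^Td_i\ge\delta$, so

$$\delta t_i\le\|u_i-a\|^2-\|u_{i+1}-a\|^2.\tag{5}$$

Squared distances in $S'$ are at most 2. Hence the step-sizes in any run of consecutive bad indices sum to at most $2/\delta$. Since $\sum t_i=\infty$, there are infinitely many good indices, and $\limsup w(u_i)\ge\alpha$.

Next, for large $s$, let $k$ be the last good index before $s$, and put $v=u_k$ in (4). Here $u_k^Td_k=0$, and $u_k^Td_i\ge0$ for $k<i<s$ by (1) and Lemma 2. Summing over $k\le i<s$ gives

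$$\|u_s-u_k\|^2\le\sum_{i=k}^{s-1}t_i^2\le\Big(\delta+\frac2\delta\Big)\sup_{i\ge k}t_i.\tag{6}$$

As $s\to\infty$, also $k\to\infty$, and the right side tends to zero. Thus every cluster point of $\{u_i\}$ is a limit of iterates at which $w>\alpha$. Since $\alpha<w^*$ was arbitrary and $w(u_i)\le w^*$, both assertions follow. ∎

This completes the proof of the three convergence statements. When the dual optimum is attained, the last of them takes a more familiar form.

**Corollary 1.** *Suppose that $w^*$ is attained and that Algorithm II does not stop. Then every cluster point of $\{u_i\}$ is a limit of maximisers of $w$ in $S'$. If there is only one such maximiser, $\{u_i\}$ converges to it.*

**Proof.** Let $u^*\in S'$ be a maximiser and $v\in W^*$. If $f(x)<w^*$, then (1) with $\alpha=f(x)$ gives $u^{*T}g(x)>0$ and, on passing to the closure, $v^Tg(x)\ge0$. Thus for $\epsilon>0$ no such $x$ lies in $X(v+\epsilon u^*)$, and $v+\epsilon u^*$ is a maximiser. Normalise and let $\epsilon\to0$. The last assertion follows from the compactness of $S'$. ∎

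## 5. Example

In Proposition 2 the upper limit cannot be replaced by a limit, nor $W^*$ by the set of maximisers. Consider the problem of [3, Example 2], in which $X=\{0,1\}^2$ and

$$f(x)=2-x_1-2x_2,\qquad g(x)=(2x_1+4x_2-3,\ 4x_1+2x_2-3).$$

Write $u=(\cos\phi,\sin\phi)$ with $0\le\phi\le\pi/2$. The surrogate problem has a unique solution for each $\phi$:

| Range | Solution | $g$ | $w(u)$ |
|---|---|---|---|
| $\phi<\pi/4$ | $(1,0)$ | $(-1,1)$ | $1$ |
| $\phi\ge\pi/4$ | $(0,1)$ | $(1,-1)$ | $0$ |

Take $t_i=1/i$ and any starting point. Algorithm II never stops and never reflects. Iteration $i$ moves $\phi$ by $\arctan(1/i)$ in the direction of the other range. These moves have infinite sum, so the range changes infinitely often, and $w(u_i)$ has no limit. After a change at iteration $k$, the angle stays within $\arctan(1/k)$ of $\pi/4$. Hence $u_i\to(1,1)/\sqrt2$, where $w=0$, although $w^*=1$.

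Corollary 7 of [3] asserts that all cluster points are maximisers whenever $w^*$ is attained and $w$ is continuous at each maximiser. Here $w$ is constant near each maximiser, so that corollary fails as stated. It becomes true if continuity is required at each point of $W^*$, since $w=w^*$ on $W^*$ in that case.

## 6. Discussion and conclusions

For Algorithm I the saving is modest. The observation that the multipliers stay apart is Dyer's. Lemma 1 replaces his use of polar sets and their relative interiors, and lets the terminating and nonterminating cases be treated together.

For Algorithm II the structure of the proof changes. The one-step estimates of Lemma 2 correspond to Propositions 19 and 20 and Corollary 6 of [3]. From that point Dyer uses a lemma on $\liminf u^Tg_i$ and a subsequence argument for the values. For the cluster points he uses the convexity and openness of level sets, two lemmas on convex bodies, and a trapping argument. All of this (his Lemmas 2–4 and the proofs of his Propositions 21 and 22) is replaced by (5) and (6). Neither the quasiconcavity nor the semicontinuity of $w$ has to be established.

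Dyer's proof also yields, in passing, a distance estimate linear in the step-size. This is not lost. In the notation of (6), put $D=\|u_s-u_k\|$ and $\tau=\sup_{i\ge k}t_i$. By (4), $\|u_{k+1}-u_k\|\le\tau$, so summing (5) gives

$$\delta\sum_{k<i<s}t_i\le2a^T(u_s-u_{k+1})\le2(D+\tau).$$

The first inequality of (6) then gives $D^2-\tau^2\le2\tau(D+\tau)/\delta$, that is, $D\le(1+2/\delta)\tau$.

The supplementary results of [3] on special cases of finite convergence, optimality certificates, constraint dropping and stopping tests are separate statements and have not been treated.

## 7. Note

Several ingredients are well known. Inequality (5) is the telescoping step of subgradient theory [10, 12], and its use with Lemma 1 parallels the margin argument for the perceptron [9]. Taking an earlier iterate as the reference point is a standard device in last-iterate analyses for convex functions, as in Shamir and Zhang [11]. Beretta et al. [2] use last visits to ranges of function values for a related purpose. Bounding a sum of squared steps over a stretch of bounded total step-size is common in stochastic approximation. The contribution here is to combine these devices so that the cluster point theorem needs no trapping set.

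Methods like Algorithm I were found independently by Banerjee and by Karwan. Müller et al. [8] describe this history and prove convergence of a variant with unnormalised cuts. The reference to Kiwiel [7] rests on its stated results, and no line-by-line comparison with its proofs is claimed.
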